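# A SHORT PROOF THAT ROBUST OPTIMIZATION WITH CONTINUOUS DECISION-DEPENDENT UNCERTAINTY IS STRONGLY NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun, and Yang proved that robust optimization with continuous decision-dependent uncertainty (RO-CDDU) is strongly $\mathcal{NP}$-hard for every number of integer variables, including zero. We give a simpler proof. The decision-maker picks a fractional vertex cover of a graph, and the uncertainty set allows the adversary to round it. The optimal value is then exactly the size of a minimum vertex cover, and each of the two inequalities takes one sentence to verify. The instance has a linear objective, coefficients of absolute value at most two, and a box as its uncertainty set. The same instance rules out a polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$. It also gives hardness for products of budgeted uncertainty sets when the number of factors is part of the input.

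**Key words.** Robust Optimization, Decision-dependent Uncertainty, Computational Complexity, Vertex Cover

**AMS subject classifications.** 90C17, 90C60

## 1 Introduction

Robust optimization evaluates a decision by its cost in the worst scenario of an uncertainty set. A robust linear program with a fixed polyhedral uncertainty set can be solved in polynomial time [4]. The situation changes when the set moves with the decision. Motivated by demand response in electricity markets, Chen, Sun, and Yang [5] study the following model, which they call RO-CDDU:

$$\min_{\boldsymbol x,\boldsymbol y}\ \max_{\boldsymbol\xi\in\Xi(\boldsymbol x)}\ \max_{k=1,\dots,K}\ f_k(\boldsymbol x,\boldsymbol y,\boldsymbol\xi)\tag{1.1a}$$

$$\text{s.t.}\quad(\boldsymbol x,\boldsymbol y)\in\Omega,\quad \boldsymbol x\in\mathbb R^{n_x},\quad \boldsymbol y\in\mathbb Z^{n_y}.\tag{1.1b}$$

The input consists of rational data describing the polyhedra

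$$\Omega=\{(\boldsymbol x,\boldsymbol y):\boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol y\le\boldsymbol r\},\qquad \Xi(\boldsymbol x)=\{\boldsymbol\xi\in\mathbb R^{n_\xi}:\boldsymbol W\boldsymbol\xi\le\boldsymbol h-\boldsymbol T\boldsymbol x\},$$

and the affine pieces $f_k=\boldsymbol a_k^\top\boldsymbol x+\boldsymbol b_k^\top\boldsymbol y+\boldsymbol c_k^\top\boldsymbol\xi+d_k$. Theorem 2.1 of [5] states that (1.1) is strongly $\mathcal{NP}$-hard for every $n_y$, including $n_y=0$. The purpose of this paper is to simplify its proof.

Several routes to this theorem are known. Reference [5] reduces from 3-partition and forces the decisions to be binary through the function $\min\{x,1-x\}$, a device that appears in bilevel programming in [2]. Reference [8] proves strong $\mathcal{NP}$-hardness of linear max-min problems by a reduction from the kernel problem in directed graphs. Reference [11] reduces 3-SAT to a robust linear program with decision-dependent uncertainty. It claims only $\mathcal{NP}$-completeness, but its instance has small coefficients and can be written in the form (1.1). We regard it as the simplest earlier proof and compare it with ours in Section 3.2.

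Other short arguments concern different models. Reference [13] treats minimax problems with coupled constraints and a quadratic objective. Reference [12] classifies robust problems in which decisions multiply uncertain parameters. It also notes that vertex cover gives hardness when the decisions are integer, even without uncertainty. These reductions rely on products or on integer variables, and neither is available in (1.1) with $n_y=0$.

Our ingredients are classical. Rounding a fractional vertex cover at $1/2$ is the standard 2-approximation algorithm [9]. The worst-case cost in our instance is a sum of clipped linear functions, and minimizing sums of clipped convex functions is known to be $\mathcal{NP}$-hard [3]. Covering problems have also long been used to prove hardness of finding sparse solutions of linear systems [1]. What we add is the observation that the adversary can carry out the rounding. We have not seen this reduction in the literature.

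The paper makes two contributions.

1. We prove Theorem 2.1 of [5] at full strength, using only the $\mathcal{NP}$-completeness of vertex cover. The proof never solves the adversary's problem and never has to show that a continuous solution is binary.
2. From the same instance, we recover the two supplementary claims of [5], on integer $\boldsymbol x$ and on approximation schemes. We also obtain a constant inapproximability factor and a hardness result for products of budgeted sets.

Section 2 contains the complete proof. Section 3 derives the consequences and compares the proof with earlier ones. Section 4 concludes.

## 2 Computational Complexity

We ask whether the optimal value of (1.1) is at most a given integer $q$. Strong $\mathcal{NP}$-hardness means that this question is $\mathcal{NP}$-hard even when all numbers are integers bounded by a polynomial in the input length [7].

A *vertex cover* of a graph $G=(V,E)$, with $V=\{1,\dots,n\}$, is a set $C\subseteq V$ that contains an endpoint of every edge. We write $\boldsymbol 1_C$ for the indicator vector of $C$ and $\tau(G)$ for the minimum size of a vertex cover. Given $G$ and $q\in\{0,\dots,n\}$, it is $\mathcal{NP}$-complete to decide whether $\tau(G)\le q$ [10].

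**THEOREM 2.1.** *Fix any $n_y\ge0$. Problem (1.1) is strongly $\mathcal{NP}$-hard. This holds even if $K=1$, all coefficients belong to $\{-2,-1,0,1\}$, $\Omega$ is bounded, and $\Xi(\boldsymbol x)$ is a nonempty bounded box for every feasible $\boldsymbol x$.*

*Proof of Theorem 2.1.* Given $G$, take $n_x=n_\xi=n$, $K=1$, $f_1=\sum_{i=1}^n\xi_i$, and

$$\Omega=\{(\boldsymbol x,\boldsymbol 0):\ \boldsymbol x\in[0,1]^n,\ \ x_i+x_j\ge1\ \ \forall\{i,j\}\in E\},\tag{2.1a}$$

$$\Xi(\boldsymbol x)=\{\boldsymbol\xi\in[0,1]^n:\ \boldsymbol\xi\le2\boldsymbol x\}.\tag{2.1b}$$

Thus the integer variables, if there are any, are fixed at zero. The instance is built in polynomial time and has the properties listed in the theorem. We claim that its optimal value is $\tau(G)$.

($\ge$) For any feasible $\boldsymbol x$, the set $C(\boldsymbol x)=\{i:x_i\ge1/2\}$ is a vertex cover by (2.1a), and the scenario $\boldsymbol 1_{C(\boldsymbol x)}$ lies in $\Xi(\boldsymbol x)$ by (2.1b), so the worst-case cost of $\boldsymbol x$ is at least $|C(\boldsymbol x)|\ge\tau(G)$.

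($\le$) For a minimum vertex cover $C$, the decision $\boldsymbol x=\boldsymbol 1_C$ is feasible, and every $\boldsymbol\xi\in\Xi(\boldsymbol 1_C)$ satisfies $\boldsymbol\xi\le\boldsymbol 1_C$, so the worst-case cost of this decision is at most $|C|=\tau(G)$.

Hence the optimal value is at most $q$ if and only if $\tau(G)\le q$. ■

The adversary's problem in (2.1) is feasible and bounded at every feasible decision. The hard instances are therefore well-defined in the sense of [5, Section 3.1]. Repeating the piece $f_1$ gives the theorem for every fixed $K\ge1$.

## 3 Consequences and Comparison

### 3.1 Consequences of the Reduction

Reference [5] adds two remarks to its theorem: hardness persists for integer $\boldsymbol x$, and there is no fully polynomial-time approximation scheme (FPTAS) unless $\mathcal P=\mathcal{NP}$. Both follow from (2.1). By a *$\rho$-approximation algorithm* we mean a polynomial-time algorithm that, on instances with positive optimal value, returns a feasible solution whose worst-case cost is at most $\rho$ times that value.

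**COROLLARY 3.1.** *Fix any $n_y\ge0$.*

*(i) Problem (1.1) remains strongly $\mathcal{NP}$-hard if $\boldsymbol x$ is required to be integer.*

*(ii) Unless $\mathcal P=\mathcal{NP}$, problem (1.1) has no FPTAS.*

*(iii) Unless $\mathcal P=\mathcal{NP}$, problem (1.1) has no $\rho$-approximation algorithm for any constant $\rho<10\sqrt5-21\approx1.36$. In particular, it has no polynomial-time approximation scheme.*

*Proof of Corollary 3.1.* Step ($\ge$) applies to every feasible decision, and step ($\le$) uses an integer one. This proves (i).

For the other parts, assume that $G$ has an edge, so that $1\le\tau(G)\le n$. By step ($\ge$), a feasible $\boldsymbol x$ of worst-case cost at most $\rho\,\tau(G)$ yields a vertex cover $C(\boldsymbol x)$ of size at most $\rho\,\tau(G)$. An FPTAS run with $\rho=1+1/(n+1)$ would thus find, in polynomial time, a cover of size less than $\tau(G)+1$. Such a cover is minimum, which proves (ii).

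Part (iii) follows from the theorem of Dinur and Safra [6] that approximating minimum vertex cover within any factor smaller than $10\sqrt5-21$ is $\mathcal{NP}$-hard. ■

**Budgeted uncertainty sets.** Reference [5] also considers Cartesian products of $L$ blocks, each of dimension $s$. Block $t$ consists of the vectors $\boldsymbol\xi_t\in\mathbb R^s$ satisfying

$$-\alpha^0_{it}-\alpha^1_{it}x_{it}\le\xi_{it}\le\beta^0_{it}+\beta^1_{it}x_{it}\quad\forall i,\qquad\sum_{i=1}^s|\xi_{it}|\le\zeta_t+|\boldsymbol\omega_t^\top\boldsymbol x_t|,\tag{3.1}$$

where the parameters $\alpha$, $\beta$, and $\zeta$ are nonnegative. Corollary 3.6 of [5] gives polynomial solvability when $n_y=0$ and both $K$ and $L$ are fixed. The restriction on $L$ cannot be dropped unless $\mathcal P=\mathcal{NP}$.

**COROLLARY 3.2.** *If $L$ is part of the input, problem (1.1) with a product of the sets (3.1) is strongly $\mathcal{NP}$-hard, even for $n_y=0$, $K=1$, and $s=1$.*

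*Proof of Corollary 3.2.* Take $L=n$ and $s=1$. In every block, set $\alpha^0=\alpha^1=\beta^0=\omega=0$, $\beta^1=2$, and $\zeta=1$. Block $t$ becomes $\{\xi_t:0\le\xi_t\le2x_t,\ |\xi_t|\le1\}$, and the product of these sets is (2.1b). ■

### 3.2 Comparison with Earlier Reductions

We compare (2.1) with the two closest arguments, each reduced to its shortest form.

**Forcing binary decisions [2; 5].** The constraints $\xi_i\le x_i$ and $\xi_i\le1-x_i$ produce the penalty $\sum_i\min\{x_i,1-x_i\}$ on the unit cube. The proof in [5] combines this penalty with a variable for each item–triple pair, an objective piece for each triple, and three families of equations. One can shorten it by starting from a 0–1 feasibility problem with small coefficients. Even then, one has to solve the adversary's problem, identify the points where the penalty vanishes, and decode those points.

**Encoding clauses [11].** Eliminating the auxiliary variables of [11] leaves

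$$\min_{\boldsymbol x\in[0,1]^n}\ \max\Big\{-\sum_{j=1}^m\xi_j:\ \ \ell(\boldsymbol x)\le\xi_j\le1\ \text{ for every clause }j\text{ and literal }\ell\text{ of }j\Big\},$$

where $\ell(\boldsymbol x)$ is $x_i$ or $1-x_i$. The uncertainty set encodes the formula, and each uncertain coordinate depends on three decisions. One shows that the value is at least $-m$ and that equality forces a literal of value one in every clause. The remaining fractional coordinates are then rounded to obtain a truth assignment.

Both arguments are short, but both pass through an equality case: they establish a bound and then extract structure from the decisions that attain it. The proof of Theorem 2.1 omits this stage. It exhibits one scenario and one decision, each the indicator vector of a cover, and checks that they are feasible. Its uncertainty set depends on the graph only through $n$, and each uncertain coordinate is tied to one decision by one inequality. Since step ($\ge$) extracts a cover from every feasible decision, the approximation results need no second construction.

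The box (2.1b) is also minimal in the following sense. Suppose $K=1$ and $n_y=0$, and let $\Xi(\boldsymbol x)$ be a nonempty box given by a single affine lower bound and a single affine upper bound on each coordinate. The worst-case cost is then affine in $\boldsymbol x$, so (1.1) is a linear program. The set (2.1b) departs from this case by just one constant bound per coordinate, namely $\xi_i\le1$.

## 4 Conclusions

We have shown that RO-CDDU contains minimum vertex cover with the optimal value preserved: the decision is a fractional cover, and the adversary rounds it. This proves strong $\mathcal{NP}$-hardness for every number of integer variables, already with a linear objective and a box uncertainty set. The feasible region in our reduction encodes an arbitrary graph, so the result does not settle the complexity of the specific demand response model in [5].
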